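# Size Guarantees for Reduction Techniques on Smoothed Prize-Collecting Steiner Tree and Maximum-Weight Connected Subgraph Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simple reduction tests remove most of a typical benchmark instance of the maximum-weight connected subgraph problem and of the prize-collecting Steiner tree problem. We ask how much they are guaranteed to remove if the graph is arbitrary and only a random part of the vertices is known to be profitable. The graph and its edge costs are fixed first, and each vertex is then sampled independently with probability $q$. A sampled vertex must receive a non-negative weight or, in the prize-collecting case, a prize no smaller than the cost of any incident edge. Subject to this, an adversary who sees the sample chooses all vertex weights.

For the maximum-weight connected subgraph problem, one pass of three known tests leaves $O(q^{-2}\sum_v \min\{q,1/(d(v)+1)\})$ vertices and edges in expectation, where $d(v)$ is the degree of $v$. The same edge bound holds for the prize-collecting problem if $d(v)$ counts only edges that are cheapest at both ends. On $n$ vertices both bounds are $O(n/q)$. For $q=n^{-\gamma}$ with fixed $0<\gamma<1$, no polynomial-time preprocessing that preserves the optimal value achieves expected size $O((n/q)^{1-\varepsilon})$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

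## 1 Introduction

The *Steiner tree problem in graphs* (SPG) asks for a cheapest tree through given terminals of an edge-weighted graph. Two of its most widely used variants are the *prize-collecting Steiner tree problem* (PCSTP) and the *maximum-weight connected subgraph problem* (MWCSP). Exact solvers for all three begin by shrinking the instance with reduction tests [7, 15, 19, 21]. The theory of these tests covers their validity, their relative strength and complexity [16, 17, 18], and their dependence on the order of execution [14]. How much they remove on general graphs has, to our knowledge, only been measured.

One such measurement motivates this paper. Rehfeldt, Koch and Maher [19, Table 5] ran their MWCSP tests separately. The most effective method was the combination of their basic tests with the *non-negative paths* test, which left about 12 percent of the vertices and edges. The much more elaborate dual-ascent test left 36 percent of the vertices and 20 percent of the edges. Does the success of such elementary tests depend on the structure of the benchmark graphs, or does it occur on every graph once some profitable vertices are scattered at random?

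We prove a guarantee for every graph, in a model in the spirit of smoothed analysis [20]. Suppose that each vertex is made non-negative independently with probability $q$. Then the expected size of the reduced MWCSP is $O(q^{-2}\sum_v 1/(d(v)+1))$, and also $O(n/q)$. For constant $q$, a graph of minimum degree $\delta$ thus shrinks from at least $n\delta/2$ edges to $O(n/\delta)$. We then extend the guarantee to the PCSTP with arbitrary edge costs, provided the prize of each sampled vertex covers any one of its edges. Finally, for polynomially small $q$ and under a standard complexity assumption, we show that no polynomial-time method has a guarantee that is better by a polynomial factor. This includes methods based on dual-ascent or linear programming.

## 2 The Maximum-Weight Connected Subgraph Problem

An MWCSP instance consists of a simple graph $G=(V,E)$ and weights $p:V\to\mathbb Q$. The task is to find a connected subgraph, possibly empty, of maximum total weight. Reduction tests for this problem were developed in [1, 8, 17, 19].

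Set $n:=|V|$ and $m:=|E|$. For $0<q\le1$, a *$q$-sample* is a random set $R\subseteq V$ that contains each vertex independently with probability $q$. An instance on a fixed graph $G$ is *$q$-smoothed* if $p_v\ge0$ for all $v$ in a $q$-sample $R$. Apart from this condition, the weights may depend on $R$ in any way.

For a graph $F$, let $\kappa(F)$ be its number of components, and define

$$\beta(F):=\sum_{v\in V(F)}\frac1{d_F(v)+1},\qquad \beta_q(F):=\sum_{v\in V(F)}\min\Big\{q,\frac1{d_F(v)+1}\Big\}.$$

Clearly $\beta_q(G)\le\min\{qn,\beta(G)\}$. By the theorem of Caro and Wei [2, 22], $\beta(G)$ is at most the independence number $\alpha(G)$. We abbreviate $\lambda:=(1-q)/q$, so that $1+\lambda=1/q$.

### 2.1 Basic Reductions

For any set $P\subseteq V$, consider the following three steps.

1. *Contract* each component of $G[P]$ to a single vertex, called a *cluster*, and merge parallel edges.
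2. *Delete* each edge between two vertices outside $P$ that are adjacent to a common cluster.
3. *Trim* the graph by removing each vertex outside $P$ that now has no neighbor, or whose only neighbor is a cluster.

We call the result the *core* of $(G,P)$. The **Contract-Delete-Trim (CDT)** procedure computes the core for $P:=\{v: p_v\ge0\}$ and gives each cluster the total weight of its vertices.

CDT preserves the optimal value. A solution that meets a component of $G[P]$ can absorb all of it, a deleted edge can be bypassed through a cluster, and a negative vertex of degree at most one is never needed. In the terminology of [19], the steps are the tests NNIV (from [1, 8]), NNP, and VD$_0$/VD$_1$. Unlike the implementation in [19], step 2 puts no limit on the number of neighbors inspected. This is inexpensive when the core is small.

**Lemma 1.** *If the core has $K$ edges, it can be computed in time $O(n+m+K\sqrt m)$.*

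*Proof.* Steps 1 and 3 take linear time. For $u\notin P$, let $k_u$ be the number of adjacent clusters. For each $v\notin P$ in turn, mark its adjacent clusters, and scan the cluster lists of all neighbors $u\notin P$ with $k_u\le k_v$. Beyond linear overhead, this costs $O(\min\{k_u,k_v\})$ for each edge $\{u,v\}$ of $G-P$.

A vertex with $k_u\ge2$ keeps all its edges to clusters, so $\sum_{u:k_u\ge2}k_u\le K$. Hence, for $j\ge2$, at most $K/j$ vertices have $k_u\ge j$. It follows that

$$\sum_{\{u,v\}}\min\{k_u,k_v\}\le m+\sum_{j\ge2}\min\Big\{m,\frac{K^2}{j^2}\Big\}\le m+2K\sqrt m. \tag{1}$$

The last step compares the sum with the integral over $(0,\infty)$. □

### 2.2 The Size of the Reduced Instance

We first bound the core by two quantities that depend on the sample alone. Let $R\subseteq V$.

- An edge $\{u,v\}$ with $u,v\notin R$ is *critical* if it is a bridge of $G[R\cup\{u,v\}]$. Let $B(R)$ be the number of critical edges.
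- For $u\notin R$, let $\ell_R(u)$ be the number of components of $G[R]$ that contain a neighbor of $u$. Let $A(R)$ be the sum of those values $\ell_R(u)$ that are at least $2$.

**Lemma 2.** *If $R\subseteq P$, the core of $(G,P)$ has at most $A(R)+3B(R)$ edges, and at most $A(R)/2+2B(R)$ vertices that are not clusters.*

*Proof.* Consider the graph after step 2. Call an edge between $u\notin P$ and a cluster $U$ *sampled* if $u$ has a neighbor in $U\cap R$. We claim that every other edge comes from a critical edge of $G$.

First, let $u,v\notin P$ be adjacent. If $\{u,v\}$ is not critical, then another $u$–$v$ path has its interior in $R$. This interior lies in one cluster, so step 2 deletes $\{u,v\}$.

Second, let the edge between $u$ and $U$ be unsampled. It comes from an edge $\{u,x\}$ with $x\in U\setminus R$. Any other $u$–$x$ path with interior in $R$ would lie in $U$, apart from $u$. It would give $u$ a neighbor in $U\cap R$. Thus $\{u,x\}$ is critical.

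Hence there are at most $B(R)$ unsampled edges. A vertex $u\notin P$ has at most $\ell_R(u)$ sampled edges. The vertices with $\ell_R(u)\ge2$ number at most $A(R)/2$ and have at most $A(R)$ sampled edges in total. A vertex with $\ell_R(u)\le1$ survives step 3 only if it is incident to an unsampled edge. There are at most $2B(R)$ such vertices, and each has at most one sampled edge. □

Both quantities will be controlled by the block structure of $G[R]$. A *block* is a bridge or a maximal 2-connected subgraph.

**Lemma 3.** *Every graph $F$ satisfies $\kappa(F)\le\beta(F)$ and has at most $3\beta(F)$ blocks. The number of pairs consisting of a cut vertex and a block that contains it is at most $6\beta(F)$.*

*Proof.* Each vertex in a component of size $k$ contributes at least $1/k$ to $\beta(F)$. This proves the first claim.

For the other claims, we may assume that $F$ is connected and has $b\ge1$ blocks. Complete each block to a clique. This preserves the block structure and does not increase $\beta$. The graph can now be built from one clique, for which $\beta=1$, by attaching further cliques at single vertices. Attaching a clique of size $s\ge2$ at a vertex of current degree $d\ge1$ increases $\beta$ by

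$$\frac{s-1}{s}+\frac1{d+s}-\frac1{d+1}\ \ge\ (s-1)\Big(\frac1s-\frac1{2(s+1)}\Big)=\frac12-\frac1{s(s+1)}\ \ge\ \frac13 .$$

Thus $b\le3\beta(F)$. If $b_v$ denotes the number of blocks containing $v$, the same construction gives $\sum_v(b_v-1)=b-1$. Since $b_v\le2(b_v-1)$ for each cut vertex $v$, the last claim follows. □

The next proof uses the exchange between sampled and unsampled elements that is familiar from the sampling lemma of Karger, Klein and Tarjan [13] and from Chan's proof of it [3]. For a different sampling process, in which each vertex selects $k=\Omega(\log n)$ incident edges, Holm et al. [11] bound the number of edges between components by $O(n/k)$.

**Lemma 4.** *A $q$-sample $R$ satisfies*

$$\mathbb E\,\beta(G[R])\le\beta_q(G),\qquad \mathbb E\,B(R)\le3\lambda^2\beta_q(G),\qquad \mathbb E\,A(R)\le6\lambda\,\beta_q(G).$$

*Proof.* A vertex of degree $d$ contributes

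$$q\sum_{j=0}^d\binom dj\frac{q^j(1-q)^{d-j}}{j+1}=\frac{1-(1-q)^{d+1}}{d+1}\le\min\Big\{q,\frac1{d+1}\Big\}$$

to $\mathbb E\,\beta(G[R])$. This gives the first inequality.

Let $\pi_e$ be the probability that the edge $e$ is a bridge of $G[R\cup e]$. This event depends only on $R\setminus e$. Therefore $\mathbb E\,B(R)=(1-q)^2\sum_e\pi_e$, while the expected number of bridges of $G[R]$ is $q^2\sum_e\pi_e$. By Lemma 3 and the first inequality, the latter is at most $3\beta_q(G)$.

Similarly, let $X_u$ be the number of blocks of $G[R\cup\{u\}]$ containing $u$ if this number is at least $2$, and let $X_u:=0$ otherwise. Then $X_u$ depends only on $R\setminus\{u\}$, and $A(R)=\sum_{u\notin R}X_u$. Hence $\mathbb E\,A(R)=\lambda\,\mathbb E\sum_{u\in R}X_u$. By Lemma 3, the last sum is at most $6\beta(G[R])$. □

**Theorem 5.** *For every graph $G$ and every $q$-smoothed MWCSP instance on $G$, CDT leaves in expectation at most*

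$$\frac{9(1-q)\,\beta_q(G)}{q^2}\ \text{ edges}\qquad\text{and}\qquad\frac{6\,\beta_q(G)}{q^2}\ \text{ vertices.}$$

*Proof.* By Lemmata 2 and 4, the expected number of edges is at most $(6\lambda+9\lambda^2)\beta_q(G)\le9\lambda(1+\lambda)\beta_q(G)$. The expected number of vertices other than clusters is at most $(3\lambda+6\lambda^2)\beta_q(G)$.

At most $\kappa(G[R])$ clusters meet $R$, and $\mathbb E\,\kappa(G[R])\le\beta_q(G)$. Each other cluster contains a vertex whose closed neighborhood avoids $R$. For a vertex of degree $d$, this has probability $(1-q)^{d+1}$. That number is at most $1-q=\lambda q$. It is also at most $\lambda/(d+1)$, because $(d+1)q(1-q)^d\le1$. So these clusters number at most $\lambda\beta_q(G)$ in expectation.

The vertex bound follows from $1+4\lambda+6\lambda^2\le6(1+\lambda)^2$. □

**Corollary 6.** *On $q$-smoothed instances, the expected number of vertices and edges left by CDT is $O(\min\{n/q,\ \alpha(G)/q^2\})$. If $G$ has minimum degree $\delta$, it is also $O(n/((\delta+1)q^2))$.*

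For example, a unit disk graph with centers in a square of side $L\ge1$ shrinks to expected size $O(L^2/q^2)$, however many vertices it has.

## 3 The Prize-Collecting Steiner Tree Problem

A PCSTP instance has edge costs $c:E\to\mathbb Q_{>0}$ and prizes $p:V\to\mathbb Q_{\ge0}$. The task is to find a tree $S$ that minimizes $c(E(S))+p(V\setminus V(S))$. A central reduction is the bottleneck distance test, due to Duin and Volgenant [7] for the SPG and to Uchoa [21] for the PCSTP. The prize-collecting version of the distance is NP-hard to compute [21], so it is bounded heuristically in [16, 19]. A polynomial special case of the test will suffice here.

Call a vertex $v$ *rich* if $p_v\ge c_e$ for every edge $e$ incident to $v$, and *poor* otherwise. In this section, $P$ is the set of rich vertices. An instance on a fixed pair $(G,c)$ is *$q$-smoothed* if all vertices of a $q$-sample $R$ are rich. Again, the prizes may otherwise depend on $R$ in any way. Since prizes may be arbitrarily large, the model includes the rooted PCSTP. It also includes every SPG whose terminal set contains a $q$-sample.

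### 3.1 Alternative-Based Reductions

Fix an order of the edges by non-decreasing cost. For $X\subseteq V$, let $H(X)$ be the set of edges $e$ whose endpoints are not joined by any path that has its interior in $X$ and uses only edges preceding $e$. If $X\subseteq X'$, then $H(X')\subseteq H(X)$.

The following lemma is a special case of Uchoa's criterion, with ties resolved by the order.

**Lemma 7.** *Some optimal solution uses only edges of $H(P)$.*

*Proof.* Among the optimal trees, choose $S$ to minimize $\sum_{e\in E(S)}2^{\operatorname{rank}(e)}$. Suppose that $S$ contains an edge $e\notin H(P)$, and let $Q$ be a path showing that $e\notin H(P)$.

Some subpath of $Q$ joins the two components of $S-e$ and has no interior vertex in $S$. Its first edge costs at most $c_e$. Each later edge costs at most the prize of the rich vertex before it. Replacing $e$ by this subpath therefore gives another optimal tree. All new edges precede $e$, which contradicts the choice of $S$. □

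We call the deletion of $E\setminus H(P)$ the **Sorted Bottleneck (SB)** test. Its basic estimate is a vertex version of the sampling lemma in [13]. Minimum spanning forests of random induced subgraphs were studied by Goemans and Vondrák [10], who cover them with high probability by a fixed set of $O((n/q)\log n)$ edges.

**Lemma 8.** *Let the order and a set $E'\subseteq E$ be fixed before the $q$-sample $R$ is drawn. Let $F_R$ be the forest that Kruskal's algorithm finds in $G[R]$ for this order. Then*

$$\mathbb E\,|H(R)\cap E'|=q^{-2}\,\mathbb E\,|F_R\cap E'|.$$

*In particular, $\mathbb E\,|H(R)|\le n/q$.*

*Proof.* The event $e\in H(R)$ depends only on $R\setminus e$. Moreover, $e\in F_R$ if and only if $e\in H(R)$ and $e\subseteq R$. Thus $\Pr[e\in F_R]=q^2\Pr[e\in H(R)]$. Sum over $E'$. The second claim follows from $|F_R|\le|R|$. □

The SB test can be carried out by one sweep over the sorted edges. Maintain the components formed on $P$ by the edges of $G[P]$ seen so far. For a rich vertex $v$, let $L(v)$ consist of the component containing $v$. For a poor vertex $v$, let $L(v)$ be the set of components joined to $v$ by an edge seen so far. The current edge $\{u,v\}$ belongs to $H(P)$ if and only if $L(u)\cap L(v)=\emptyset$.

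Store the sets $L(v)$ in balanced search trees. When two components merge, rename the one with the smaller degree sum. This causes $O(m\log n)$ updates in total. For a poor vertex $u$, let $k_u$ be the number of edges of $H(P)$ from $u$ to rich vertices. Then $|L(u)|\le k_u$ throughout. The sweep therefore takes time

$$O\Big(n+m\log^2n+\log n\sum\nolimits_{\{u,v\}}\min\{k_u,k_v\}\Big), \tag{2}$$

where the sum runs over the edges with two poor endpoints. Such edges never change a set $L(v)$, so any of them may be left untested. This leads to a variant that takes nearly linear time for constant $q$.

**Proposition 9.** *A $q$-smoothed PCSTP instance can be reduced, by edge deletions that preserve the optimal value, to at most $2n/q$ edges in expectation. The expected running time is $O((n+m)(\log n+1/q)\log^2n)$.*

*Proof.* Break all ties independently of the prizes. Set $V_0:=V$, and let $V_{j+1}$ consist of the $\lfloor|V_j|/2\rfloor$ vertices of $V_j$ with the largest degrees in $G$. The *level* of an edge is the largest $j$ for which both endpoints lie in $V_j$.

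Let $H_j$ be the set $H(P\cap V_j)$ formed in $G[V_j]$. Keep an edge of level $j$ exactly if it lies in $H_j$. No edge of $H(P)$ is deleted, so Lemma 7 applies. Lemma 8 gives $\mathbb E|H_j|\le|V_j|/q$, and these bounds sum to at most $2n/q$.

In the sweep of $G[V_j]$, test an edge between two poor vertices only if it has level $j$. It then has an endpoint $u\in V_j\setminus V_{j+1}$, and

$$d_G(u)\le \frac{2m}{|V_{j+1}|+1}\le\frac{4m}{|V_j|}.$$

The values $k_u$ of this sweep sum to at most $|H_j|$. Hence the sum in (2) is at most $4m|H_j|/|V_j|$, whose expectation is at most $4m/q$. There are $O(\log n)$ sweeps. □

Long alternative paths are needed here. The SD test of [19] inspects paths with at most two interior vertices of positive prize. With unit costs, a path can justify a deletion by that test only if all its interior vertices have positive prize. On its own, the test therefore deletes nothing from a unit-cost graph of girth at least five. Such graphs can have $\Theta(n^{3/2})$ edges.

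### 3.2 Ordering and the Size of the Reduced Instance

A sublinear bound requires contractions and a suitable resolution of ties. Let $E_0$ be the set of edges that are a cheapest incident edge at both of their endpoints, and set $G_0:=(V,E_0)$. All edges of globally minimum cost belong to $E_0$. For uniform costs, $G_0=G$.

Among edges of equal cost, put those of $E_0$ first, sorted by increasing number of poor endpoints. Resolve all other ties by a fixed numbering. Call the components of $G_0[P]$ *clusters*.

**Lemma 10.** *For this order, the following hold.*

a) *A path that starts at an endpoint of $e\in E_0$ and uses only edges preceding $e$ lies in $G_0$.*

b) *The set $H(P)\cap E_0$ consists of a spanning tree of each cluster, one edge for each pair of a poor vertex and a cluster adjacent in $G_0$, and those edges of $E_0$ between poor vertices that have no common adjacent cluster in $G_0$.*

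*Proof.* a) The first edge of the path costs at least $c_e$ and precedes $e$. It therefore costs exactly $c_e$ and belongs to $E_0$. So the minimum incident cost at its other endpoint is again $c_e$, and the claim follows by induction.

b) By a), membership of an edge of $E_0$ in $H(P)$ is decided within its component of $G_0$. All edges of this component have the same cost, so they are sorted by their number of poor endpoints. The edges with no poor endpoint yield the spanning trees. Of the edges from a poor vertex to one cluster, exactly the first is kept. An edge between poor vertices is discarded exactly if some cluster is adjacent to both. □

The **Delete-Contract-Trim (DCT)** procedure has the following steps.

1. Apply the SB test.
2. Contract the spanning tree of each cluster edge by edge. Contracting $e=\{u,v\}$ creates a vertex of prize $p_u+p_v-c_e$.
3. Fix a vertex $z$ of maximum prize. Remove each poor vertex $u\ne z$ whose only edge $e$ leads to a cluster, and add $\max\{0,p_u-c_e\}$ to the prize of this cluster.

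Steps 2 and 3 are special cases of the nearest vertex test and the degree tests of [19]. We verify them for completeness.

In step 2, a tree that meets $e=\{u,v\}$ can be made to contain $e$ at no extra cost. If it contains one endpoint, add the other. If it contains both but not $e$, insert $e$ and remove the other edge at $u$ on the resulting cycle. So only trees that contain $e$ or avoid both endpoints matter, and the contraction lowers the optimal value by exactly $c_e$. The new vertex is rich, since its prize is at least $\max\{p_u,p_v\}$. The remaining edges of $E_0$ stay cheapest at both ends, so the argument can be repeated.

In step 3, the tree $\{u\}$ is no better than $\{z\}$ and can be disregarded. Each removal then lowers the optimal value by exactly $\min\{p_u,c_e\}$.

**Theorem 11.** *For every $(G,c)$ and every $q$-smoothed PCSTP instance on it, the number $K$ of edges left by DCT satisfies*

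$$\mathbb E\,K\le\frac{12\,\beta_q(G_0)}{q^2}+1 .$$

*The procedure takes time $O(n+m\log^2n+K\sqrt m\log n)$. If $G$ is connected, at most $K+1$ vertices remain.*

*Proof.* Form $A(R)$ and $B(R)$ in the graph $G_0$. Let the *reference order* be the order that arises for $P=\emptyset$, and let $D(R):=|H(R)\setminus E_0|$ with respect to this order. An edge outside $E_0$ has the same predecessors in the reference order as in the order used by DCT. Since $R\subseteq P$, step 1 keeps at most $D(R)$ edges outside $E_0$.

By Lemma 10 b), the edges of $E_0$ present after step 2 are exactly those left by the first two steps of the core construction for $(G_0,P)$. Each of them that is not in the core leads from a cluster to a poor vertex $u$, and is the only remaining edge of $E_0$ at $u$. Step 3 removes it, unless $u=z$ or $u$ is incident to a remaining edge outside $E_0$. This allows at most $2D(R)+1$ exceptions. Lemma 2 now gives

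$$K\le A(R)+3B(R)+3D(R)+1. \tag{3}$$

Lemma 10 a) also holds for the reference order. Kruskal's algorithm on $G[R]$ therefore rejects an edge of $E_0$ only if its endpoints are already joined by accepted edges of $E_0$. Thus $F_R$ contains a spanning tree of each component of $G_0[R]$, and $|F_R\setminus E_0|\le\kappa(G_0[R])$. Lemmata 8, 3 and 4 yield $\mathbb E\,D(R)\le\beta_q(G_0)/q^2$. Lemma 4 also gives $\mathbb E[A(R)+3B(R)]\le9\beta_q(G_0)/q^2$. Together with (3), this proves the size bound.

The spanning tree of a cluster precedes every edge from that cluster to a poor vertex. So $H(P)$ has at most one edge from a given poor vertex to a given cluster, and a poor vertex with $k_u\ge2$ keeps all these edges. Hence $\sum_{u:k_u\ge2}k_u\le K$, and the running time follows from (1) and (2). Finally, all three steps preserve connectivity. □

The deterministic bounds hold for every subset of $P$, which also gives a tail estimate.

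**Corollary 12.** *Let $k\ge1$ be an integer. On a $q$-smoothed instance, with probability at least $1-2^{-k}$, the number of edges left by CDT (or DCT) is at most twice the edge bound of Theorem 5 (or Theorem 11) with $q$ replaced by $q/k$.*

*Proof.* Since $1-(1-q/k)^k\le q$, we may enlarge the probability space so that $R$ contains $k$ independent $(q/k)$-samples $R_1,\dots,R_k$. The edge bound of Lemma 2, or (3), holds with each $R_i$ in place of $R$. These $k$ bounds are independent. By Markov's inequality, each exceeds twice its expectation with probability at most $1/2$. □

## 4 Limits of Polynomial-Time Reduction

Stronger tests often remove more on individual instances. This section shows that they cannot have substantially better guarantees.

A *preprocessing algorithm* for a class of instances is a polynomial-time algorithm that maps each instance to a bit string $z$ from which the optimal value can be recovered as $f(z)$. The function $f$ is arbitrary and need not be computable. A reduced instance together with an objective offset is one example of such a string.

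Let $G$ be connected and $R\subseteq V$. The *standard MWCSP instance* of $(G,R)$ has weight $n$ on $R$ and $-1$ elsewhere. The *standard PCSTP instance* has unit costs, prize $n$ on $R$, and prize $0$ elsewhere. The latter is the unit-cost SPG with terminal set $R$.

Call $W\subseteq V\setminus R$ a *Steiner set* if $G[R\cup W]$ is connected. For $R\ne\emptyset$, such a set gives solutions of value $n|R|-|W|$ and $|R|+|W|-1$, respectively. Every optimal solution contains $R$, so these solutions are optimal exactly if $W$ has minimum size.

If $R$ is a $q$-sample, both standard instances are $q$-smoothed. CDT and DCT reduce them to $O((n/q)\log n)$ bits in expectation.

**Theorem 13.** *Fix $0<\gamma<1$ and $\varepsilon>0$, and let $q:=n^{-\gamma}$. Suppose that, for one of the two problems, a preprocessing algorithm has expected output length $O((n/q)^{1-\varepsilon})$ on the standard instance of $(G,R)$, whenever $G$ is a connected $n$-vertex graph of minimum degree at least $1/q$ and $R$ is a $q$-sample. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

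Worst-case bounds of this kind are known for related problems, such as connected domination [12]. We use the table layout of Dell and Marx [4], the binary identifiers of Dom, Lokshtanov and Saurabh [6], and the covering argument of Fortnow and Santhanam [9] and Dell and van Melkebeek [5]. The additional difficulty is that we cannot choose the terminals. The sample will damage parts of the construction, and their contribution to the optimal value will be unknown.

### 4.1 The Construction

A *formula* is a CNF formula with $N\ge2$ variables and $N$ non-empty clauses. There are at most $4^{N^2}$ formulas for each $N$, and deciding their satisfiability is NP-complete.

A *gadget* encodes $h^2$ formulas $\varphi_{ij}$, where $0\le i,j<h$ and $h\ge2$. Set $w:=\lceil\log_2h\rceil$, and let $i_1,\dots,i_w$ denote the binary digits of $i$. The gadget has $3Nh$ *choice vertices*, divided into the $2N$ groups

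$$Y_a:=\{y(a,i,\sigma):0\le i<h,\ \sigma\in\{0,1\}\},\qquad X_b:=\{x(b,j):0\le j<h\},$$

for $1\le a,b\le N$. Join $y(a,i,\sigma)$ to $x(b,j)$ if giving variable $a$ the value $\sigma$ satisfies clause $b$ of $\varphi_{ij}$.

A *guard* for a set of choice vertices is a new clique on $\Delta$ vertices that is completely joined to this set and has no other neighbors. The gadget contains the following guards:

- one for each group;
- for all $a<N$, $l\le w$ and $\tau\in\{0,1\}$, one for $\{y(a,i,\sigma):i_l=\tau\}\cup\{y(a+1,i,\sigma):i_l\ne\tau\}$;
- for all $b<N$, $l\le w$ and $\tau\in\{0,1\}$, one for $\{x(b,j):j_l=\tau\}\cup\{x(b+1,j):j_l\ne\tau\}$.

These are at most $6Nw$ guards. The graph $G$ consists of disjoint gadgets and a clique $Z$ on more than $\Delta$ vertices. This clique is completely joined to all groups $Y_a$ of all gadgets. The graph is connected and has minimum degree at least $\Delta$.

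A set $R$ is *admissible* if it meets $Z$ and every guard. A gadget is *clean* if none of its choice vertices lies in $R$.

**Lemma 14.** *Let $R$ be admissible, let $W$ be a minimum Steiner set, and let $\Gamma$ be the vertex set of a clean gadget. Then $|W\cap\Gamma|\le2N$ if and only if one of the formulas of this gadget is satisfiable.*

*Proof.* Suppose that $\sigma_1,\dots,\sigma_N$ satisfies $\varphi_{ij}$. Let $W'$ consist of the $2N$ vertices $y(a,i,\sigma_a)$ and $x(b,j)$. Each of the former is adjacent to $Z\cap R$, and each of the latter is adjacent to one of the former. Every guard vertex in $\Gamma$ has a neighbor in $W'$. All outside neighbors of $\Gamma$ lie in the clique $Z$, so $G[(R\cup W)\setminus\Gamma]$ is connected. Hence $(W\setminus\Gamma)\cup W'$ is a Steiner set, and minimality gives $|W\cap\Gamma|\le2N$.

Conversely, suppose that $|W\cap\Gamma|\le2N$. Each guard contains a vertex of $R$, which is connected to $Z\cap R$ in $G[R\cup W]$. As the gadget is clean, $W$ meets each of its guarded sets. So $W\cap\Gamma$ consists of exactly one vertex from each group.

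Let $i$ and $i'$ be the indices chosen in $Y_a$ and $Y_{a+1}$. If $i_l\ne i'_l$, then $W$ misses the guarded set for $(a,l,i'_l)$. Therefore all groups $Y_a$ use the same index $i$. In the same way, all groups $X_b$ use the same index $j$.

It follows that $W$ meets each guarded set of the gadget exactly once. A simple path in $G[R\cup W]$ from $x(b,j)$ to $Z$ can therefore not pass through one of these guards. Its first edge leads to a chosen vertex $y(a,i,\sigma)$. Thus the chosen truth values satisfy every clause of $\varphi_{ij}$. □

### 4.2 Proof of the Lower Bound

*Proof of Theorem 13.* Fix an integer $r$ with $r\gamma>1$, $r(1-\gamma)>1$ and $r\varepsilon>3$. For large $N$, set

$$n:=N^r,\qquad h:=\Big\lfloor\frac1{30Nq}\Big\rfloor,\qquad\Delta:=\Big\lceil\frac{2\ln n}{q}\Big\rceil .$$

Then $h\ge2$, and a gadget has $s=O(Nq^{-1}\log^2n)=o(n)$ vertices. Use $g:=\lfloor n/(2s)\rfloor$ gadgets, and put all remaining vertices into $Z$. The resulting graph has $n$ vertices and minimum degree at least $1/q$. It encodes a tuple of

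$$t:=gh^2=\Omega\Big(\frac{n}{qN^3\log^2n}\Big)$$

formulas, and $t$ is polynomial in $N$. We have $(n/q)^{1-\varepsilon}\le(n/q)N^{-r\varepsilon}$. Hence, for large $N$, the expected output length is at most $t/2$ for every tuple.

*A good sample exists.* Fix a tuple. A $q$-sample fails to be admissible with probability at most $n(1-q)^\Delta\le1/n$. A given gadget fails to be clean with probability at most $3Nhq\le1/10$. So more than half of the gadgets fail to be clean with probability at most $1/5$. The output has length at least $t$ with probability at most $1/2$. These probabilities sum to less than one. Thus some admissible $R$ leaves at least half of the gadgets clean and produces an output shorter than $t$.

*Certificates of unsatisfiability.* Say that a string $z$ *covers* a formula $\varphi$ if there are a $t$-tuple with graph $G$, an admissible set $R$, and a Steiner set $W$ such that:

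1. the algorithm outputs $z$ on the standard instance of $(G,R)$;
2. the solution given by $W$ has value $f(z)$;
3. $\varphi$ occurs in a clean gadget $\Gamma$ with $|W\cap\Gamma|>2N$.

Conditions 1 and 2 imply that $W$ is a minimum Steiner set. By Lemma 14, every covered formula is therefore unsatisfiable. Given $z$ and the number $f(z)$, a witness $(G,R,W)$ can be checked in polynomial time. The damaged gadgets need not be solved in this check, because $W$ is part of the witness.

*Few strings cover all unsatisfiable formulas.* Let $\mathcal U$ be a non-empty set of unsatisfiable formulas. For each tuple in $\mathcal U^t$, take a good sample and a minimum Steiner set. By Lemma 14, the output $z$ covers the entries of the tuple in a set $J$ of at least $t/2$ positions.

There are fewer than $4^t$ pairs $(z,J)$ with $|z|<t$. So one pair occurs for at least $4^{-t}|\mathcal U|^t$ tuples. If its string covers a fraction $\rho$ of $\mathcal U$, the pair can occur for at most $\rho^{t/2}|\mathcal U|^t$ tuples. It follows that $\rho\ge1/16$.

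Start with all unsatisfiable formulas and repeatedly remove those covered by such a string. After $O(N^2)$ rounds, none is left. The selected strings, their values $f(z)$, which are integers between $0$ and $n^2$, and the parameters of the construction form an advice string of polynomial length. A formula is unsatisfiable if and only if one of the selected strings covers it. Hence unsatisfiability lies in $\mathrm{NP/poly}$. □

Two consequences follow. The first concerns the exponents in the upper bounds, and the second concerns the definition of a rich vertex.

**Corollary 15.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.*

a) *Let $a,b\ge0$. Suppose that a preprocessing algorithm for one of the two problems has expected output length $O(\beta(G)^aq^{-b}\log^{O(1)}n)$ on the standard instances given by $q$-samples, for all connected $G$ and all $q$. Then $a\ge1$ and $b\ge2$.*

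b) *Let $0<\theta<1$ be rational and $\varepsilon>0$. No preprocessing algorithm has output length $O(n^{2-\varepsilon})$ on all unit-cost PCSTP instances in which every prize is at least $\theta$.*

*Proof.* a) The graphs in Theorem 13 satisfy $\beta(G)\le qn=n^{1-\gamma}$. So $a(1-\gamma)+b\gamma\ge1+\gamma$ for all $0<\gamma<1$. Let $\gamma$ tend to $0$ and to $1$.

b) Given $(G,R)$ with $R\ne\emptyset$, assign the prize $1+(1-\theta)n$ to the vertices of $R$ and the prize $\theta$ to all others. A tree on the vertex set $U$ then has objective value

$$p(V)-1-(1-\theta)\big(n|U\cap R|-|U\setminus R|\big).$$

Together with $n$ and $|R|$, the optimal value determines that of the standard MWCSP instance. The case $R=\emptyset$ is trivial. An algorithm as in b) would thus contradict Theorem 13 for $\gamma$ close to $1$. □

With unit costs, a prize of $1$ on a random constant fraction of the vertices thus allows a reduction to $O(n)$ edges in expectation. Under the assumption of Corollary 15, a prize of at least $0.99$ on every vertex does not guarantee a reduction to $O(n^{2-\varepsilon})$ bits.

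## 5 Conclusions and Outlook

Elementary reduction tests for the MWCSP and the PCSTP have size guarantees on every graph, provided a random sample of the vertices is non-negative or rich. The guarantees need only one pass and hold for any choice of the remaining vertex weights. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time preprocessing improves either exponent in $\beta/q^2$.

The analysis requires the tests to inspect all adjacent clusters and to follow rich paths of any length. Lemma 1 and Proposition 9 bound the cost of doing so. We have not tested these variants computationally, and we do not claim that the benchmark instances follow the smoothed model.

Two questions remain. Theorem 13 treats polynomially small $q$, so it does not settle the best possible guarantee for a fixed constant $q$. Also, when all edge costs are distinct, $G_0$ is a matching and Theorem 11 gives only a linear bound. It would be useful to know under which conditions on the costs reiterating the tests leads to sublinear size.

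## References

[1] E. Althaus and M. Blumenstock. Algorithms for the maximum weight connected subgraph and prize-collecting Steiner tree problems. 11th DIMACS Challenge workshop, 2014.

[2] Y. Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.

[3] T. M. Chan. Backwards analysis of the Karger–Klein–Tarjan algorithm for minimum spanning trees. *Information Processing Letters* 67, 1998.

[4] H. Dell and D. Marx. Kernelization of packing problems. In *SODA*, 2012.

[5] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM* 61, 2014.

[6] M. Dom, D. Lokshtanov, and S. Saurabh. Kernelization lower bounds through colors and IDs. *ACM Transactions on Algorithms* 11, 2014.

[7] C. W. Duin and A. Volgenant. Reduction tests for the Steiner problem in graphs. *Networks* 19, 1989.

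[8] M. El-Kebir and G. W. Klau. Solving the maximum-weight connected subgraph problem to optimality. arXiv:1409.5308, 2014.

[9] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences* 77, 2011.

[10] M. X. Goemans and J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures & Algorithms* 29, 2006.

[11] J. Holm, V. King, M. Thorup, O. Zamir, and U. Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. In *FOCS*, 2019.

[12] B. M. P. Jansen and A. Pieterse. Sparsification upper and lower bounds for graph problems and not-all-equal SAT. *Algorithmica* 79, 2017.

[13] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM* 42, 1995.

[14] J. H. Kingston and N. P. Sheppard. On reductions for the Steiner problem in graphs. *Journal of Discrete Algorithms* 1:77–88, 2003.

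[15] T. Polzin. *Algorithms for the Steiner Problem in Networks*. PhD thesis, Saarland University, 2003.

[16] D. Rehfeldt and T. Koch. Reduction-based exact solution of prize-collecting Steiner tree problems. arXiv:1811.09068, 2018.

[17] D. Rehfeldt and T. Koch. Combining NP-hard reduction techniques and strong heuristics in an exact algorithm for the maximum-weight connected subgraph problem. *SIAM Journal on Optimization* 29:369–398, 2019.

[18] D. Rehfeldt and T. Koch. Implications, conflicts, and reductions for Steiner trees. ZIB Report 20-28, 2020.

[19] D. Rehfeldt, T. Koch, and S. J. Maher. Reduction techniques for the prize-collecting Steiner tree problem and the maximum-weight connected subgraph problem. ZIB Report 16-47, 2016 (the version cited here); *Networks* 73:206–233, 2019.

[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 2004.

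[21] E. Uchoa. Reduction tests for the prize-collecting Steiner problem. *Operations Research Letters* 34:437–444, 2006.

[22] V. K. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.
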